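\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Exc}{\mathcal{E}_{\alpha}}
\newcommand{\Mr}{M^{\mathrm{r}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Minimax Rates in Neyman-Pearson Classification under Every Null}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
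\maketitle

\begin{abstract}
In Neyman-Pearson classification, the error under a distribution $\mu_1$ is minimized over a class $\Hyp$ while the error under $\mu_0$ is held at or below $\alpha$. Kalan and Kpotufe found the minimax rates for VC classes up to logarithms, for $\alpha<1/2$ and, when the VC dimension exceeds two, for a least favorable $\mu_0$ only. Under a standard separability condition, we find the rate for every VC class, every known $\mu_0$ and every $\alpha$, with no logarithmic gap. It is $\Theta(n^{-1/2})$, $\Theta(n^{-1})$ or $0$, as decided by a covering condition on the feasible rules. In the first regime a Gaussian width gives the leading constant within a factor $4$. In the second the risk is at most $1/(n+1)$ in any dimension, and we obtain the exact leading constant for randomized learners. The trichotomy is specific to an exact level: with any positive slack, every rate $n^{-\gamma}$, $1/2<\gamma<1$, occurs.
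\end{abstract}

\section{Introduction}
\emph{Neyman-Pearson classification} models detection tasks in which false alarms are capped and missed detections should be as rare as the cap permits. Normal observations follow a distribution $\mu_0$, which is usually well understood. The observations to be detected follow a distribution $\mu_1$, of which only a small sample is available. We ask how hard the task is for the particular $\mu_0$ at hand, when nothing is assumed about $\mu_1$.

Formally, let $\Hyp$ be a class of rules $h:\X\to\{0,1\}$, and write $\mu(h)$ for the $\mu$-probability that $h=1$. The feasible rules at level $\alpha$ form the set $\Hyp_\alpha(\mu_0)\doteq\{h\in\Hyp:\mu_0(h)\le\alpha\}$. A learner sees $n$ draws from $\mu_1$, returns a feasible $\hat h$, and incurs the excess risk
$$\Exc(\hat h)=\sup_{h\in\Hyp_\alpha(\mu_0)}\mu_1(h)-\mu_1(\hat h).$$

\citet{KK} studied this problem for $0<\alpha<1/2$ and classes of finite VC dimension $d_\Hyp$. Up to $\log n$ factors, they showed the following. If $\Hyp$ \emph{separates three points}, as all classes with $d_\Hyp\ge3$ do, then the minimax rate is $\sqrt{d_\Hyp/n}$ for \emph{some} $\mu_0$. Otherwise the feasible rules are nested and the rate is $1/n$ or $0$. They left the logarithmic gaps open. For a class that separates three points, their theorem also does not determine the rate under a given $\mu_0$. Our results are as follows.

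\begin{itemize}
\item For known $\mu_0$, we determine the rate for every $\mu_0$ and $\alpha\in[0,1]$ (Theorem \ref{thm1}). Call a finite set a \emph{conflict} if each of its points is flagged by some feasible rule, but no feasible rule flags them all.

If there is a conflict, the minimax risk is asymptotically between $W/(4\sqrt n)$ and $W/\sqrt n$, where $W>0$ is a Gaussian width of the nearly optimal rules. There is also a finite-sample version, in terms of the bias of the best empirical power.

If there is no conflict, the risk is either $0$ or between $1/(e(n+1))$ and $1/(n+1)$, whatever the VC dimension. For randomized learners it is $(\beta+o(1))/n$, where $\beta$ is the value of a covering game. In the nested case of \citet{KK}, the rate $\tilde\Theta(1/n)$ becomes the exact value $1/(n+1)$.

\item When $\mu_0$ is unknown, the learner is allowed to exceed the level by some $\epsilon_0>0$. Upper bounds of order $\sqrt{d_\Hyp/n}$ and $1/n$ still hold without logarithms, but the list of possible rates changes. For each $\gamma\in(1/2,1)$, there is a class of VC dimension at most $10$ and a $\mu_0$ for which the rate is $\Theta(n^{-\gamma})$ (Theorem \ref{thm2}).
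\end{itemize}

We assume throughout a weak form of the usual pointwise measurability condition. Remark \ref{rem:sep} shows that some such assumption is needed even for nested classes. We do not close the factor $4$ in the slow regime, nor, in general, the factor $e$ for deterministic learners in the fast one.

\subsection*{Further Background and Related Work}
Upper bounds of order $\tilde O(\sqrt{d_\Hyp/n})$ go back to \citet{Cannon} and \citet{SN}. Removing the logarithm from this worst-case bound only takes classical chaining, and we claim no novelty for that step. Work following \citet{KK} has treated distribution shift \citep{KDNK} and abstention \citep{KDH}. We know of no earlier classification of the rates under a fixed null. Rates between $n^{-1/2}$ and $n^{-1}$ are familiar under noise conditions \citep{MT}; those of Theorem \ref{thm2} arise with $\mu_1$ unrestricted.

With $\mu_0$ known, the problem is an instance of \emph{estimating the maximum} \citep{BHMSY}. On a countable domain, that work learns finite sets by covering all points up to the largest observed one. Our fast learner uses the same idea. It obtains the required ranking of a general domain from a theorem of \citet{BFT}, whose connection with VC theory is known in model theory \citep{Simon}. For the different problem of positive-only learning, \citet{BMMZ} separate randomized from deterministic proper learners by a fractional condition resembling our $\beta=0$. Like them, we sparsify mixtures through the dual VC dimension, following \citet{MY}.

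The complexity terms in the slow regime are related to offset complexities \citep{LRS} and to the view of regret as a gap in Jensen's inequality \citep{AABR}. Our lower bound uses the Bayesian bootstrap \citep{Rubin} as a prior. Our finite-sample upper bound applies Lindeberg's method to a soft maximum, as in \citet{Chatterjee}, with a multiplicative control of second derivatives as in \citet{Bach}.

\section{Setup and Definitions}
Let $(\X,\Sigma)$ be a measurable space whose singletons are measurable. We identify a rule $h$ with the set $\{h=1\}$. Closures are taken in the product topology of $\{0,1\}^\X$. Thus $h\in\overline{\G}$ means that on each finite set, $h$ agrees with some member of $\G$. Taking the closure does not change the VC dimension.

\begin{assumption}\label{ass}
$\Hyp\subset\overline{\G}$ for a countable class $\G\subset\Sigma$ of VC dimension at most $d$, where $1\le d<\infty$.
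\end{assumption}

For pointwise measurable VC classes, such as half-spaces, boxes or any countable VC class, one can take $\G\subset\Hyp$ and $d=\max\{1,d_\Hyp\}$. The assumption passes to all subclasses.

\medskip\noindent{\bf Feasible rules.} Fix $\mu_0$ and $\alpha\in[0,1]$ such that $\F\doteq\Hyp_\alpha(\mu_0)$ is non-empty. Let
$$U\doteq\bigcup_{h\in\F}h,\qquad V(\mu)\doteq\sup_{h\in\F}\mu(h),\qquad \Delta_\mu(h)\doteq V(\mu)-\mu(h).$$
The excess risk of any $h\in\Hyp$ is $\Exc(h)\doteq\max\{0,\Delta_{\mu_1}(h)\}$.

\begin{definition}
An {\bf exact $\alpha$-learner} maps a sample $S_{\mu_1}\sim\mu_1^n$ to a rule $\hat h\in\F$. A {\bf randomized} one maps the sample to a finitely supported distribution on $\F$, and its excess risk is averaged over that distribution. We write
$$M_n\doteq\inf_{\hat h}\sup_{\mu_1}\E\Exc(\hat h)$$
for the minimax risk of exact $\alpha$-learners, and $\Mr_n\le M_n$ for that of randomized ones.
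\end{definition}

Learners are arbitrary maps, and risks are outer expectations. This causes no difficulty: our upper bounds dominate the loss by a measurable function, and the lower bounds of Theorem \ref{thm1} use finitely supported $\mu_1$.

\begin{remark}[Finite VC dimension alone is not enough]\label{rem:sep}
The following is a variant of known ordinal examples \citep[see][]{BD}. Let $\X=\omega_2\cup\{\infty\}$, let $\mu_0$ be the point mass at $\infty$, and let $\Hyp=\{[0,a):a<\omega_2\}$, with $\Sigma$ generated by $\Hyp$ and $\{\infty\}$. For any learner, a closure argument of length $\omega_1$ gives $b<\omega_2$ of cofinality $\omega_1$ such that every sample from $[0,b)$ is mapped to some $[0,a)$ with $a<b$. Each set in $\Sigma$ either contains or misses a tail of $[0,b)$; give it $\mu_1$-mass $1$ or $0$ accordingly. The excess risk is then $1$ almost surely, although $\Hyp$ is nested.
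\end{remark}

\noindent{\bf Notation.} The empirical measure of $n$ draws from $\mu$ is $\hat\mu_n$. The letter $Q$ always denotes a finitely supported distribution. The letters $c,C$ denote positive universal constants, which may change from line to line. For $n\ge d$ we let $r_n\doteq\frac dn\log\frac{en}{d}$.

\section{Main Results}
We recall two notions from \citet{KK}. The class $\F$ \emph{admits a maximal element} if $U\in\F$. The class $\Hyp$ \emph{separates three points} if it has two members, neither containing the other, whose union is not $\X$. For a given $\mu_0$, the following condition takes the place of the latter.

\begin{definition}
A {\bf conflict} of $\F$ is a finite subset of $U$ that is contained in no member of $\F$.
\end{definition}

The next two definitions measure the difficulty of the problem with and without a conflict.

\begin{definition}
Let $B_Q$ be the centered Gaussian process on $\F$ with covariance $Q(h\cap h')-Q(h)Q(h')$. The {\bf optimism} and the {\bf width} of $\F$ are
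$$\Phi_n\doteq\sup_Q\big[\E V(\hat Q_n)-V(Q)\big],\qquad
W\doteq\lim_{t\to\infty}\ \sup_Q\ \E\max_{h\in\F}\big[B_Q(h)-t\Delta_Q(h)\big].$$
\end{definition}

The limit exists because the supremum is nonnegative and nonincreasing in $t$. For finite $\X$, compactness of the simplex lets us exchange the decreasing limit with the supremum. In that case $W$ is the largest value of $\E\max\{B_Q(h):\Delta_Q(h)=0\}$, the Gaussian width of the rules tied for optimality.

\begin{definition}
Suppose $\F$ has no conflict and $U\neq\emptyset$. For finite $A\subset U$, let
$$\beta_A\doteq\inf_\varphi\ \sup_{x\in U}\ (1-\varphi(x)),$$
where $\varphi$ ranges over finite convex combinations of members of $\F$ that contain $A$. The {\bf covering defect} of $\F$ is $\beta\doteq\sup_A\beta_A\in[0,1]$.
\end{definition}

\subsection{Known $\mu_0$, Exact Level $\alpha$}

\begin{theorem}\label{thm1}
Let $\Hyp$ satisfy Assumption \ref{ass}. Fix any $\alpha\in[0,1]$ and any $\mu_0$ for which $\F=\Hyp_\alpha(\mu_0)$ is non-empty.
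\begin{enumerate}
\item[\rm(i)] Suppose $\F$ has a conflict, of size $k$ say. Then $1/\sqrt{\pi k}\le W\le C\sqrt d$, and
\begin{equation}\label{eq:asym}
\frac W4\ \le\ \liminf_{n\to\infty}\sqrt n\,\Mr_n\ \le\ \limsup_{n\to\infty}\sqrt n\,M_n\ \le\ W.
\end{equation}
Moreover $\sqrt n\,\Phi_n\to W$, and for all $n\ge d$,
\begin{equation}\label{eq:finite}
c\,\Phi_n\ \le\ \Mr_n\ \le\ M_n\ \le\ C(\Phi_n+r_n).
\end{equation}
\item[\rm(ii)] Suppose $\F$ has no conflict.
\begin{enumerate}
\item[\rm(a)] If $\F$ admits no maximal element, then for all $n\ge1$,
$$\frac1{e(n+1)}\le M_n\le\frac1{n+1},\qquad \frac{\beta_\emptyset}{n+1}\le\Mr_n\le\frac\beta{n+1},$$
and $(n+1)\Mr_n\to\beta$. If $U$ is not a finite union of members of $\F$, then $M_n=\Mr_n=\frac1{n+1}$.
\item[\rm(b)] If $\F$ admits a maximal element, then $M_n=\Mr_n=0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

A conflict forces the learner to give up one of several points, and so to compare their masses. Without a conflict, the learner only has to approximate the single set $U$ from within. General VC bounds give the rate $r_n$ for that task. The theorem shows that neither the dimension nor the logarithm is needed.

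Taking the worst case over $\mu_0$ sharpens Theorem 1 of \citet{KK} and extends it to $\alpha\ge1/2$, where the dividing condition is different.

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold with $d=d_\Hyp$, and let $0<\alpha<1$ and $n\ge d$. Suppose that either $\alpha<1/2$ and $\Hyp$ separates three points, or $\alpha\ge1/2$ and $\Hyp$ is not totally ordered by inclusion. Then
$$c(1-\alpha)\sqrt{d/n}\ \le\ \sup_{\mu_0}\Mr_n\ \le\ \sup_{\mu_0}M_n\ \le\ C\sqrt{d/n},$$
where $\mu_0$ ranges over distributions with $\F\ne\emptyset$. In all other cases, for each such $\mu_0$, both $M_n$ and $\Mr_n$ equal $0$ if $\F$ admits a maximal element, and $1/(n+1)$ if it does not.
\end{corollary}

\begin{example}[Fast rates in high dimension]
Let $\X=[0,\infty)^d$ with $d\ge2$, and let $\Hyp$ consist of the boxes $\prod_i[0,\lambda_i]$. This class has VC dimension $d$ and separates three points. Let $\mu_0$ be uniform on the $d$ standard basis vectors, and let $\alpha<1/d$. A box is feasible exactly when all $\lambda_i<1$. So $U=[0,1)^d$, there is no conflict, and $M_n=1/(n+1)$. In contrast, when $\mu_1$ is uniform on $U$, the smallest box containing the sample has expected excess risk $1-(\frac n{n+1})^d\sim d/n$.
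\end{example}

In the next two examples we only describe $\F$. Any family is a feasible class: add one point outside all of its members, and put $\mu_0$ there.

\begin{example}[The value of randomization]
On $\mathbb N\times\{1,\dots,k\}$, let $\F$ consist of the complements of the tails $\{(l,i):l>j\}$, for $i\le k$ and $j\in\mathbb N$. Every mixture gives weight at least $1/k$ to some $i$, and a uniform choice of $i$ with $j$ large attains this. Hence $\beta_A=1/k$ for all $A$, and $\Mr_n=\frac1{k(n+1)}$. For the complements of singletons in $\mathbb N$ we get $\Mr_n=0$. In both cases $M_n\ge\frac1{e(n+1)}$.
\end{example}

\begin{example}[Width versus VC dimension]
Let $\F$ consist of all proper subsets of $\{1,\dots,k\}$, $k\ge2$, so that its VC dimension is $k-1$. Let $q=\min_iQ(\{i\})\le1/k$. If $q=0$, the optimal rules agree $Q$-almost everywhere. Otherwise each of them omits one point of mass $q$, and their Gaussian width is at most $\sqrt{2q\log k}$. Thus $W\le\sqrt{2\log(k)/k}$, which tends to $0$ as the VC dimension of the feasible class grows.
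\end{example}

\subsection{Unknown $\mu_0$, Approximate Level $\alpha$}
Now the learner sees $\mu_0$ only through an independent sample $S_{\mu_0}$ of size $n_0$, with empirical measure $\hat\mu_0$. Following \citet{KK}, an {\bf $(\epsilon_0,\delta_0)$-approximate $\alpha$-learner} returns a member of $\Hyp$ which, whenever $\Hyp_\alpha(\mu_0)\neq\emptyset$, lies in $\Hyp_{\alpha+\epsilon_0}(\mu_0)$ with probability at least $1-\delta_0$.

We take $n_0\ge C(d+\log(1/\delta_0))/\epsilon_0^2$. By Proposition \ref{prop:vc}(a) in the appendix and the bounded differences inequality, the event
$$\Omega_0\doteq\Big\{\sup_{g\in\G}|\hat\mu_0(g)-\mu_0(g)|\le\epsilon_0/4\Big\}$$
then has probability at least $1-\delta_0$. The upper bounds below hold for each $S_{\mu_0}\in\Omega_0$.

\begin{theorem}\label{thm2}
Let $\alpha\ge0$ and $\epsilon_0>0$ satisfy $\alpha+\epsilon_0\le1$, and let $0<\delta_0<1$.
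\begin{enumerate}
\item[\rm(i)] Under Assumption \ref{ass}, there is an $(\epsilon_0,\delta_0)$-approximate $\alpha$-learner such that, for all $(\mu_0,\mu_1)$ with $\F\neq\emptyset$, we have $\E_{S_{\mu_1}}\Exc(\hat h)\le C\sqrt{d/n}$ on $\Omega_0$. For the same learner, the bound improves to $1/(n+1)$ whenever $\Hyp_{\alpha+\epsilon_0/2}(\mu_0)$ has no conflict.
\item[\rm(ii)] For every $\gamma\in(1/2,1)$ there are a countable class $\Hyp$ with $d_\Hyp\le10$, a distribution $\mu_0$, and constants $c_\gamma,C_\gamma>0$ such that the following holds for all $n\ge1$. Every learner with values in $\Hyp$, even a randomized one that knows $\mu_0$, satisfies
$$\sup_{\mu_1}\E\Exc(\hat h)\ge c_\gamma n^{-\gamma}.$$
Some $(\epsilon_0,\delta_0)$-approximate $\alpha$-learner satisfies $\sup_{\mu_1}\E_{S_{\mu_1}}\Exc(\hat h)\le C_\gamma n^{-\gamma}$ on $\Omega_0$.
\end{enumerate}
\end{theorem}

Part (i) removes the logarithms from the upper bounds in Theorem 2 (i) and (ii.a) of \citet{KK}, with $\mu_0$ estimated to accuracy $\epsilon_0/4$ in place of their $\epsilon_0/2$. It also extends the fast rate to classes that separate three points. In part (ii) the exact-level rate is $n^{-1/2}$. The slack lets the learner make small exchanges of mass, which partly compensate for a wrong choice between two feasible rules.

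\section{Overview of Analysis}
Sections \ref{sec:up} and \ref{sec:low} state supporting lemmas, which are proved in the appendix. The theorems are derived from them in Sections \ref{sec:p1} and \ref{sec:p2}. For $K>0$, define
$$T_n(K)\doteq\sup_Q\ \E\max_{h\in\F}\big[K(\hat Q_n-Q)(h)-\Delta_Q(h)\big],$$
so that $T_n(1)=\Phi_n$.

\begin{lemma}[Optimism and width]\label{lem:reg}\leavevmode
\begin{enumerate}
\item[\rm(a)] For every $L\ge1$ there is $C_L$, depending only on $L$, such that $\Phi_m\le C_L\Phi_N$ whenever $1\le N\le Lm$.
\item[\rm(b)] $W\le C\sqrt d$, and $\sqrt n\,T_n(K)\to KW$ for every $K>0$.
\item[\rm(c)] If $\F$ has a conflict of size $k$, then $W\ge1/\sqrt{\pi k}$.
\end{enumerate}
\end{lemma}

\subsection{Supporting Upper-Bounds}\label{sec:up}

\begin{alg}\label{alg:erm}
Return any $\hat h\in\F$ that contains the largest number of sample points.
\end{alg}

\begin{lemma}[Empirical risk minimization]\label{lem:erm}
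For $n\ge d$ and any $\mu_1$, Algorithm \ref{alg:erm} satisfies
\begin{enumerate}
\item[\rm(a)] $\E\Exc(\hat h)\le C\sqrt{d/n}$;
\item[\rm(b)] $(K-1)\E\Exc(\hat h)\le T_n(K)+CKr_n$ for every $K>1$;
\item[\rm(c)] $\E\Exc(\hat h)\le\Phi_{\lfloor n/8\rfloor}+Cr_n$ if $n\ge8$.
\end{enumerate}
\end{lemma}

The absence of a conflict says precisely that $U\in\overline\F$. To use this, we replace approximation on each finite set by approximation along one sequence.

\begin{lemma}[Sequences suffice]\label{lem:seq}
Let $\G$ be a countable VC class and let $\mathcal A\subset\overline\G$. Every $u\in\overline{\mathcal A}$ is the pointwise limit of a sequence in $\mathcal A$.
\end{lemma}

\begin{alg}\label{alg:rank}
Given measurable sets $h_1,h_2,\dots$ converging pointwise to $u$, let
$$\tau(x)\doteq\min\{j\ge1:\ h_i(x)=u(x)\text{ for all }i\ge j\}.$$
On the sample $X_1,\dots,X_n$, return $h_J$, where $J=\max_{i\le n}\tau(X_i)$.
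\end{alg}

\begin{lemma}[No conflict]\label{lem:fastup}
Algorithm \ref{alg:rank} satisfies $\E\mu_1(u\setminus h_J)\le1/(n+1)$ for every $\mu_1$. If $\F$ has no conflict and $U\ne\emptyset$, then $M_n\le1/(n+1)$ and $\Mr_n\le\beta/(n+1)$.
\end{lemma}

\subsection{Supporting Lower-Bounds}\label{sec:low}
In the first construction, $\mu_1$ is itself a weighted empirical measure of a sample from $Q$. The best rule for $\mu_1$ profits from the optimism of that whole sample, while the learner sees only a part of it.

\begin{lemma}[Optimism is a lower bound]\label{lem:slowlow}
There is a universal integer $L$ such that, for every $\F$ and $n\ge1$,
$$\Mr_n\ge\Phi_{4n}-T_n(1/4)\qquad\text{and}\qquad\Mr_n\ge\tfrac14\Phi_{Ln}.$$
\end{lemma}

In the second construction, $\mu_1$ is spread over many layers. Each layer is chosen to defeat the rules that the learner may return after seeing only earlier layers.

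\begin{lemma}[No conflict]\label{lem:fastlow}
Suppose $\F$ has no conflict and no maximal element. Then $M_n\ge1/(e(n+1))$, and for every finite $A\subset U$,
$$\Mr_n\ge\frac{\beta_A}{n+1}\bigg(1-\Big(\frac{|A|}{|A|+1}\Big)^{n+1}\bigg).$$
\end{lemma}

\subsection{Proof of Theorem \ref{thm1}: Exact Level $\alpha$}\label{sec:p1}
{\bf (i) $\F$ has a conflict.} Lemma \ref{lem:reg} gives the bounds on $W$ and the limit of $\sqrt n\,\Phi_n$.

\noindent$\bullet$ \emph{Upper bounds.} Since $\sqrt n\,r_n\to0$, Lemmas \ref{lem:erm}(b) and \ref{lem:reg}(b) give $\limsup\sqrt n\,M_n\le KW/(K-1)$. Let $K\to\infty$. For $n\ge8$, the upper bound in \eqref{eq:finite} follows from Lemma \ref{lem:erm}(c) and Lemma \ref{lem:reg}(a) with $L=16$. For $n<8$ it is trivial, since $r_n\ge1/8$.

\noindent$\bullet$ \emph{Lower bounds.} The first inequality of Lemma \ref{lem:slowlow} and Lemma \ref{lem:reg}(b) give $\liminf\sqrt n\,\Mr_n\ge W/2-W/4$. The second inequality and Lemma \ref{lem:reg}(a) give $\Mr_n\ge c\,\Phi_n$.

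\medskip\noindent{\bf (ii) $\F$ has no conflict.} In case (b), return $U$. In case (a), the displayed bounds are Lemmas \ref{lem:fastup} and \ref{lem:fastlow}, with $A=\emptyset$. Lemma \ref{lem:fastlow} also gives $\liminf(n+1)\Mr_n\ge\beta_A$ for each $A$, so $(n+1)\Mr_n\to\beta$. If $U$ is not a finite union of members of $\F$, every finite mixture vanishes somewhere on $U$, and so $\beta_\emptyset=1$.\hfill$\square$

\begin{proof}[Proof of Corollary \ref{cor}]
In the cases covered by the last sentence, $\F$ is totally ordered. For $\alpha<1/2$ this was observed by \citet{KK}: two feasible sets cannot cover $\X$, so they must be nested. A totally ordered class has no conflict, and it contains the union of any finitely many of its members. Theorem \ref{thm1}(ii) therefore gives the stated values.

In the remaining cases, the upper bound is Lemma \ref{lem:erm}(a). For the lower bound, suppose that on some $m\le2n$ points, every $k$-subset is the trace of a feasible rule and no larger subset is. Let $\ell=\min\{k,m-k\}$. We claim that
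\begin{equation}\label{eq:pairs}
\Phi_n\ge\frac{\ell}{3\sqrt{nm}}.
\end{equation}
Let $Q$ be uniform on these points, so that $V(Q)=k/m$. Take the more frequent point from each of $\ell$ disjoint pairs, and add $k-\ell$ fixed points outside the pairs. This shows $\Phi_n\ge\ell\E|Z|/(2n)$, where $Z$ is the difference between the counts of two points. We have $\E Z^2=2n/m\ge1$ and $\E Z^4\le\E Z^2+3(\E Z^2)^2\le4(\E Z^2)^2$. H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge\frac12\sqrt{2n/m}$, proving \eqref{eq:pairs}.

We can always arrange $(m,k)=(2,1)$. Take $h_1,h_2\in\Hyp$ and points $x_1\in h_1\setminus h_2$, $x_2\in h_2\setminus h_1$. If $\alpha\ge1/2$, let $\mu_0$ be uniform on $\{x_1,x_2\}$. If $\alpha<1/2$, choose $h_1,h_2$ to miss a common point, which receives mass $1-2\alpha$, and give $x_1,x_2$ mass $\alpha$ each. By \eqref{eq:pairs} and \eqref{eq:finite}, this settles the case $(1-\alpha)d<3$.

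Let $(1-\alpha)d\ge3$. If $\alpha<1/2$, let $k=\lfloor(d-1)/2\rfloor\ge d/4$ and take $2k+1$ shattered points. As in \citet{KK}, give $m=2k$ of them mass $\alpha/k$ each, and the last one mass $1-2\alpha$. If $\alpha\ge1/2$, let $\mu_0$ be uniform on $m=d$ shattered points, so that $k=\lfloor\alpha d\rfloor$ and $\ell\ge\lfloor(1-\alpha)d\rfloor$. In both cases $m\le d$ and $\ell\ge(1-\alpha)d/4$, and we conclude by \eqref{eq:pairs} and \eqref{eq:finite}.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}: Approximate Level $\alpha$}\label{sec:p2}
Let $\F^-=\Hyp_{\alpha+\epsilon_0/4}(\hat\mu_0)$ and $\F^+=\Hyp_{\alpha+3\epsilon_0/4}(\hat\mu_0)$. By Lemma \ref{lem:seq} and dominated convergence, the bound defining $\Omega_0$ extends from $\G$ to $\Hyp$. Hence, on $\Omega_0$,
\begin{equation}\label{eq:sandwich}
\Hyp_\alpha(\mu_0)\subset\F^-\subset\Hyp_{\alpha+\epsilon_0/2}(\mu_0)\subset\F^+\subset\Hyp_{\alpha+\epsilon_0}(\mu_0).
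\end{equation}
So any learner that returns a member of $\F^+$ whenever $\F^+\ne\emptyset$ is $(\epsilon_0,\delta_0)$-approximate.

\medskip\noindent{\bf (i) General upper bounds.} Let $U^-$ be the union of the members of $\F^-$. Suppose first that each finite subset of $U^-$ lies in a member of $\F^+$. By compactness, some $u\in\overline{\F^+}$ contains $U^-$. Run Algorithm \ref{alg:rank} on a sequence in $\F^+$ converging to $u$, as provided by Lemma \ref{lem:seq}. On $\Omega_0$ we have $V(\mu_1)\le\mu_1(u)$, so the risk is at most $1/(n+1)$. By \eqref{eq:sandwich}, this case applies on $\Omega_0$ whenever $\Hyp_{\alpha+\epsilon_0/2}(\mu_0)$ has no conflict.

Otherwise, run Algorithm \ref{alg:erm} over $\F^+$. Since $\F\subset\F^+$ on $\Omega_0$, Lemma \ref{lem:erm}(a) applied to $\F^+$ gives the bound $C\sqrt{d/n}$, which is trivial for $n<d$.

\medskip\noindent{\bf (ii) Intermediate rates.} Let $\kappa=\gamma/(1-\gamma)>1$ and $\ell_k=\lceil k^\kappa\rceil$. Let $I_j=[j,j+1)$ for $j=0,1,2$, and $\X=[0,3)\cup\{4,5\}$. For $i\in\{1,2\}$, the rules of \emph{type $i$} are $h_i=I_0\cup I_i$ and all sets
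\begin{equation}\label{eq:trade}
(h_i\setminus D)\cup E\cup\{4\},
\end{equation}
where, for some $k\ge1$, $D$ is a cell of the partition of $I_0$ into $\ell_k$ equal intervals, and $E$ is a cell of the partition of $I_{3-i}$ into $k$ equal intervals. Let $\Hyp=\G$ consist of the rules of both types. Each is a union of at most five intervals, so $d_\Hyp\le10$. Let $\mu_0$ put mass $\alpha+\epsilon_0/2$ at $4$ and the rest at $5$. Then $\F=\{h_1,h_2\}$ and $\Hyp_{\alpha+\epsilon_0/2}(\mu_0)=\Hyp$.

\noindent$\bullet$ \emph{Upper bound.} If $\F^+\neq\Hyp$, return any member of $\F^+$ (of $\Hyp$, if $\F^+$ is empty). For our $\mu_0$ this does not happen on $\Omega_0$. If $\F^+=\Hyp$, let $k=\lceil n^{1-\gamma}\rceil$. Choose $i\in\{1,2\}$ to maximize the empirical mass of $I_i$, then $E$ of largest and $D$ of smallest empirical mass, and return \eqref{eq:trade}.

Let $\rho=n^{-\gamma}$ and $u_j=\mu_1(I_j)$. By Chernoff's bounds, the true mass $q$ and the empirical mass $\hat q$ of each of the $2k+\ell_k$ cells satisfy $q\le2\hat q+\rho$ and $\hat q\le2q+\rho$, except with total probability at most $2(2k+\ell_k)e^{-n\rho/8}\le C_\gamma\rho$. When these inequalities hold, $\mu_1(D)\le2/\ell_k+\rho\le3\rho$. Comparing $E$ with the heaviest cell of $I_{3-i}$ also gives $u_{3-i}/k\le4\mu_1(E)+3\rho$. Therefore
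$$\Exc(\hat h)\le\Big(\max\{u_1,u_2\}-u_i-\frac{u_{3-i}}{4k}\Big)_++4\rho .$$
Say $z=u_1-u_2\ge0$. The first term is at most $z$, and it vanishes unless $i=2$ and $z>u_1/(4k)$. For such $z$, Chernoff's method gives
$$\mathbb P(i=2)\le\big(1-(\sqrt{u_1}-\sqrt{u_2})^2\big)^n\le e^{-nz^2/(4u_1)}\le e^{-nz/(16k)}.$$
So the first term has expectation at most $16k/n\le32\rho$.

\noindent$\bullet$ \emph{Lower bound.} Let $t=n^{-(1-\gamma)}/4$, $v=t^{\kappa-1}/8$ and $s=2vt\le v/2$. Let $P_\pm$ be uniform within each of $I_0,I_1,I_2$, with masses $1-2v$, $v\pm s$ and $v\mp s$. Under either distribution, the exchange in \eqref{eq:trade} gains at most
$$\frac{v+s}k-\frac{1-2v}{\ell_k}\le\frac{2v}k-\frac1{4k^\kappa}.$$
This is positive only if $1/k<t$, so it never exceeds $2vt=s$. Since $|P_\pm(h_1)-P_\pm(h_2)|=2s$, every rule of type $2$ has excess risk at least $s$ under $P_+$, and every rule of type $1$ has excess risk at least $s$ under $P_-$. Also, as $\kappa+1=1/(1-\gamma)$,
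$$n\,\mathrm{KL}(P_+\|P_-)=2ns\log\frac{v+s}{v-s}\le\frac{8ns^2}v=4nt^{\kappa+1}\le\frac14 .$$
By Pinsker's inequality, $P_+^n$ and $P_-^n$ are within total variation $1/2$. Any learner therefore has risk at least $s/4=4^{-\kappa-2}n^{-\gamma}$ under one of them.\hfill$\square$

\appendix
\section{Proofs}
\subsection{Supporting Results}
We use the following published results.

\begin{proposition}[{\citealp{BFT}; see \citealp[Facts 1.3 and 1.5]{Simon}}]\label{prop:bft}
Let $\mathcal C$ be a countable family of continuous $\{0,1\}$-valued functions on a Polish space $Y$. Suppose that for every sequence $(f_j)$ in $\mathcal C$, some binary sequence is not of the form $(f_j(y))_j$ with $y\in Y$. Then the pointwise closure $\overline{\mathcal C}$ consists of functions of Baire class one, and each point in the closure of a subset of $\overline{\mathcal C}$ is the limit of a sequence from that subset.
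\end{proposition}

\begin{proposition}[VC bounds]\label{prop:vc}
Let $\mathcal B\subset\Sigma$ have VC dimension at most $d$, and let $\mu$ be any distribution. In {\rm(a)} and {\rm(b)}, let $\mathcal B$ be countable.
\begin{enumerate}
\item[\rm(a)] $\E\sup_{g\in\mathcal B}|\hat\mu_n(g)-\mu(g)|^2\le Cd/n$ \citep[Theorems 2.6.4 and 2.14.1]{VW}.
\item[\rm(b)] For $n\ge d$, with probability at least $1-\delta$, all $g,g'\in\mathcal B$ satisfy
$$\hat\mu_n(g\triangle g')\le2\mu(g\triangle g')+C\big(r_n+n^{-1}\log(1/\delta)\big).$$
This is the relative VC inequality \citep{Vapnik}, applied to symmetric differences.
\item[\rm(c)] For $0<\eta\le1$, any $\eta$-separated subset of $\mathcal B$ in $L_1(\mu)$ has at most $e(d+1)(2e/\eta)^d$ elements \citep{Haussler}.
\item[\rm(d)] The dual class $\{\{g\in\mathcal B:x\in g\}:x\in\X\}$ has VC dimension less than $2^{d+1}$ \citep{Assouad}.
\item[\rm(e)] As $n\to\infty$, $\E\psi(\sqrt n(\hat Q_n-Q))-\E\psi(B_Q)\to0$, uniformly over finitely supported $Q$ and $1$-Lipschitz $\psi:\ell^\infty(\mathcal B)\to[-1,1]$ \citep[Theorem 2.8.3]{VW}.
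\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Lemma \ref{lem:seq}]
Let $\iota(x)=(g(x))_{g\in\G}$, and let $Y$ be the closure of $\iota(\X)$ in $\{0,1\}^\G$. It is compact and metrizable. Let $\mathcal C$ be the family of coordinate functions on $Y$. Any pattern on finitely many coordinates that occurs in $Y$ also occurs in $\iota(\X)$. By Proposition \ref{prop:vc}(d), any list of $2^{d+1}$ coordinates omits some pattern, where $d$ bounds the VC dimension of $\G$. So Proposition \ref{prop:bft} applies.

The map $R:\overline{\mathcal C}\to\{0,1\}^\X$, $R(f)=f\circ\iota$, is continuous, and by compactness its image is $\overline\G$. Let $\mathcal A'=R^{-1}(\mathcal A)$. The compact set $R(\overline{\mathcal A'})$ contains $\mathcal A$, and hence $u$. Choose $f\in\overline{\mathcal A'}$ with $R(f)=u$, and a sequence $f_j\in\mathcal A'$ converging to $f$. Then $R(f_j)\in\mathcal A$ converges to $u$.
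\end{proof}

In particular, each member of $\Hyp$ is the pointwise limit of a sequence in $\G$. By dominated convergence, parts (a) and (b) of Proposition \ref{prop:vc} extend from $\G$ to $\Hyp$, with the same measurable majorant and the same event.

\medskip\noindent{\bf Weighted samples.} Fix $Q$. Let $Y_1,Y_2,\dots$ be i.i.d.\ from $Q$, and let $\xi_i(h)=h(Y_i)-Q(h)$. For a finite vector $a$ of nonnegative weights, define
$$\Gamma(a)\doteq\E\max_{h\in\F}\Big[\sum_ia_i\xi_i(h)-\Delta_Q(h)\Big].$$
The function $\Gamma$ is convex and symmetric, and $\Gamma(0)=0$. As a function of one coordinate it is convex and, by Jensen's inequality, smallest at $0$. It is therefore nondecreasing in each coordinate, and nonnegative.

If $a$ is a probability vector, then $\Gamma(a)=\E V(\sum_ia_i\delta_{Y_i})-V(Q)$. If in addition $a$ has at most $m$ nonzero entries, averaging over permutations of $m$ coordinates gives
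\begin{equation}\label{eq:schur}
\Gamma(a)\ge\Gamma(1/m,\dots,1/m)=\E V(\hat Q_m)-V(Q).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
{\bf Part (a).} By \eqref{eq:schur}, $\Phi_n$ is nonincreasing. Let $N=\lfloor1.2(m+1)\rfloor\ge\max\{2,1.2m\}$. It suffices to show $\Phi_m\le20\Phi_N$, since this can be iterated.

Let $Q^*$ be the empirical measure of $N$ draws from $\hat Q_N$. Applying the definition of $\Phi_N$ to $\hat Q_N$ and then to $Q$ gives $\E V(Q^*)-V(Q)\le2\Phi_N$. Now $Q^*=\sum_{i\le N}a_i\delta_{Y_i}$, with $a$ independent of the $Y_i$. The expected number of nonzero entries of $a$ is $N(1-(1-1/N)^N)\le3N/4\le0.9(m+1)$. By Markov's inequality, there are at most $m$ of them with probability at least $0.1$. By \eqref{eq:schur} and $\Gamma\ge0$,
$$2\Phi_N\ge\E\Gamma(a)\ge0.1\,\big[\E V(\hat Q_m)-V(Q)\big].$$
Take the supremum over $Q$.

{\bf Part (b).} By Proposition \ref{prop:vc}(a), $\E\|\sqrt n(\hat Q_n-Q)\|_\infty^2\le Cd$. Letting $n\to\infty$ gives $\E\|B_Q\|_\infty^2\le Cd$, and so $W\le C\sqrt d$. The functional $\psi_{Q,t}(z)=\sup_{h\in\F}[z(h)-t\Delta_Q(h)]$ is $1$-Lipschitz and vanishes at $0$. Truncating it to $[-b,b]$ changes its expectation under either process by at most $Cd/b$. Hence Proposition \ref{prop:vc}(e) also holds for these functionals, uniformly in $Q$ and $t\ge0$. With $t=\sqrt n/K$,
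$$\sqrt n\,T_n(K)=K\sup_Q\E\psi_{Q,t}\big(\sqrt n(\hat Q_n-Q)\big)=K\sup_Q\E\psi_{Q,t}(B_Q)+o(1)\longrightarrow KW.$$

{\bf Part (c).} We may assume that the conflict $A=\{x_1,\dots,x_k\}$ is minimal under inclusion. Then $k\ge2$, and there are $h_1,h_2\in\F$ with $h_i\cap A=A\setminus\{x_i\}$. If $Q$ is uniform on $A$, both rules are optimal, and $B_Q(h_1)-B_Q(h_2)$ has variance $2/k$. Thus
$$W\ge\E\max\{B_Q(h_1),B_Q(h_2)\}=\tfrac12\E|B_Q(h_1)-B_Q(h_2)|=1/\sqrt{\pi k}.$$
\end{proof}

\subsection{Proofs of Section \ref{sec:up} (Upper-Bounds)}

\begin{proof}[Proof of Lemma \ref{lem:erm}]
Write $\mu=\mu_1$, $\Delta=\Delta_\mu$ and $Z=\hat\mu_n-\mu$. For any $h^\circ\in\F$, the choice of $\hat h$ gives
\begin{equation}\label{eq:basic}
\Delta(\hat h)\le\Delta(h^\circ)+Z(\hat h)-Z(h^\circ).
\end{equation}
Part (a) follows from Proposition \ref{prop:vc}(a) on letting $\Delta(h^\circ)\to0$.

{\bf Part (b).} By Proposition \ref{prop:vc}(c), $\F$ contains a finite $(d/n)$-net $\F'$ in $L_1(\mu)$ with $\log|\F'|\le Cnr_n$. Keeping $\F'$ fixed, define for every $m\ge1$
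$$T'_m(K)\doteq\E\max_{h\in\F'}\big[K(\hat\mu_m-\mu)(h)-\Delta(h)\big].$$
We first check that
\begin{equation}\label{eq:transfer}
T'_m(K)\le T_m(K).
\end{equation}
The left side is a continuous function of $V(\mu)$ and of the $\mu$-masses of the finitely many cells generated by $\F'$. By Proposition \ref{prop:vc}(a) and the law of large numbers, some empirical measure $Q$ approximates all of these numbers as closely as we wish. This proves \eqref{eq:transfer}.

By Proposition \ref{prop:vc}(b), there is a random variable $\omega$ with $\E\omega\le Cr_n$ such that $\hat\mu_n(h\triangle h')\le\omega$ for all $h,h'\in\Hyp$ with $\mu(h\triangle h')\le d/n$. Multiply \eqref{eq:basic} by $K$, subtract $\Delta(\hat h)$, and replace $\hat h$ on the right by a nearest element of $\F'$. This gives
$$(K-1)\Delta(\hat h)\le K\Delta(h^\circ)-KZ(h^\circ)+\max_{h\in\F'}[KZ(h)-\Delta(h)]+K\omega+(K+1)\frac dn.$$
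Taking expectations and letting $\Delta(h^\circ)\to0$, we get
\begin{equation}\label{eq:net}
(K-1)\E\Delta(\hat h)\le T'_n(K)+CKr_n.
\end{equation}
Together with \eqref{eq:transfer}, this proves (b).

{\bf Part (c).} Let $m=\lfloor n/8\rfloor\ge n/16$. Since $\hat\mu_n$ is the average of the empirical measures of its subsamples of size $8m$, Jensen's inequality gives $T'_n(2)\le T'_{8m}(2)$. By \eqref{eq:net} with $K=2$ and by \eqref{eq:transfer}, it suffices to prove
\begin{equation}\label{eq:compare}
T'_{8m}(2)\le T'_m(1)+\frac{9\log|\F'|}m.
\end{equation}

Let $\theta=(\log2)/6>1/9$. For $z\in\mathbb R^{\F'}$, let $\Lambda(z)=\theta^{-1}\log\sum_he^{\theta z_h}$, and let $\pi_z$ be the distribution on $\F'$ proportional to $e^{\theta z_h}$. The second derivative of $t\mapsto\Lambda(z+ty)$ is $\theta\Var_{\pi_{z+ty}}(y)$. If $\max y-\min y\le b$ and $t\in[0,1]$, the ratio $\pi_{z+ty}/\pi_z$ lies in $[e^{-\theta b},e^{\theta b}]$. Since $\Var_\pi(y)=\min_s\sum_h\pi(h)(y_h-s)^2$, the variances compare by the same factors. Taylor's formula then gives
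\begin{equation}\label{eq:taylor}
\tfrac\theta2e^{-\theta b}\Var_{\pi_z}(y)\le\Lambda(z+y)-\Lambda(z)-\langle\pi_z,y\rangle\le\tfrac\theta2e^{\theta b}\Var_{\pi_z}(y).
\end{equation}

Let $\xi=(h(X)-\mu(h))_{h\in\F'}$ with $X\sim\mu$, and let $\zeta$ be one quarter of the sum of eight independent copies of $\xi$. Both vectors are centered, and we may take $b=2$ for $\xi$ and $b=4$ for $\zeta$. Since $\Var_{\pi_z}$ is a quadratic form, $\E\Var_{\pi_z}(\zeta)=\frac12\E\Var_{\pi_z}(\xi)$. As $\frac12e^{4\theta}=e^{-2\theta}$, \eqref{eq:taylor} yields
$$\E\Lambda(z+\zeta)\le\E\Lambda(z+\xi)\qquad\text{for every }z.$$
Replacing $m$ independent copies of $\zeta$ by copies of $\xi$, one at a time, gives
$$\E\Lambda\big(2m(\hat\mu_{8m}-\mu)-m\Delta\big)\le\E\Lambda\big(m(\hat\mu_m-\mu)-m\Delta\big).$$
Now use $\max z\le\Lambda(z)\le\max z+\theta^{-1}\log|\F'|$ and divide by $m$ to obtain \eqref{eq:compare}.
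\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fastup}]
The set $u$ and the function $\tau$ are measurable, and $u\setminus h_J\subset\{\tau>J\}$. If $X_{n+1}$ is a further independent draw from $\mu_1$, exchangeability gives
$$\E\mu_1(u\setminus h_J)\le\mathbb P\Big(\tau(X_{n+1})>\max_{i\le n}\tau(X_i)\Big)\le\frac1{n+1}.$$

Suppose $\F$ has no conflict. For finite $A\subset\X$, some $h\in\F$ contains $A\cap U$. Since $h\subset U$, it agrees with $U$ on $A$. Thus $U\in\overline\F$, and Lemma \ref{lem:seq} gives a sequence in $\F$ converging to $U$. Since $V(\mu_1)\le\mu_1(U)$, Algorithm \ref{alg:rank} shows $M_n\le1/(n+1)$.

For the randomized bound, fix $\epsilon>0$. There is an integer $r$, depending only on $d$ and $\epsilon$, such that any finite mixture of members of $\F$ is uniformly within $\epsilon$ of an average of $r$ of its components, with repetitions allowed. Indeed, sample the components and apply Proposition \ref{prop:vc}(a) to their dual class, using Proposition \ref{prop:vc}(d).

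Call an $r$-tuple from $\F$ \emph{good} if its average is at least $1-\beta-2\epsilon$ throughout $U$. By the definition of $\beta$ and the choice of $r$, each finite $A\subset U$ lies in the intersection of some good tuple. So $U$ is in the closure of the family of these intersections. This family lies in the closure of $\{g_1\cap\dots\cap g_r:g_i\in\G\}$, which is countable and, by Sauer's lemma, a VC class. Lemma \ref{lem:seq} therefore gives a sequence of good tuples whose intersections $f_j$ converge pointwise to $U$.

Run Algorithm \ref{alg:rank} on $(f_j)$, and return a uniformly chosen member of the $J$-th tuple. The average $\varphi_J$ of this tuple equals $1$ on $f_J$. The risk is thus at most
$$\E\int_U(1-\varphi_J)\,d\mu_1\le(\beta+2\epsilon)\E\mu_1(U\setminus f_J)\le\frac{\beta+2\epsilon}{n+1}.$$
Let $\epsilon\to0$.
\end{proof}

\subsection{Proofs of Section \ref{sec:low} (Lower-Bounds)}

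\begin{proof}[Proof of Lemma \ref{lem:slowlow}]
Fix $Q$ and $m$. Let $p$ be a random probability vector of length $m$, independent of $Y_1,\dots,Y_m$, and use the prior $\mu_1=\sum_ip_i\delta_{Y_i}$. Generate the sample by drawing $n$ indices from $p$ and reporting the corresponding $Y_i$. We also reveal the indices, which can only help the learner.

Let $N_i$ be the number of draws of index $i$. Given the data, $p$ is independent of the unobserved $Y_i$, which still have law $Q$. The posterior mean of $\mu_1(h)$ is therefore
$$Q(h)+\sum_ia_i\xi_i(h),\qquad a_i\doteq\ind{N_i>0}\,\E[p_i\mid N].$$
No learner has conditional expected power above the maximum of this expression over $\F$. Since $a$ is independent of the $Y_i$ and $\E V(\mu_1)=V(Q)+\E\Gamma(p)$, we obtain
\begin{equation}\label{eq:bayes}
\Mr_n\ge\E\Gamma(p)-\E\Gamma(a).
\end{equation}

{\bf Uniform weights.} Let $m=4n$ and $p_i=1/m$. At most $n$ entries of $a$ are nonzero, and they equal $1/(4n)$. By monotonicity, $\Gamma(a)\le T_n(1/4)$. Taking the supremum over $Q$ in \eqref{eq:bayes} proves the first inequality.

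{\bf Dirichlet weights.} Let $m=Ln$, and let $p_i=w_i/\sum_jw_j$ with $w_1,\dots,w_m$ i.i.d.\ standard exponential. Then $\E[p_i\mid N]=(1+N_i)/(m+n)$, so $a_i\le2N_i/m$. The count vector $N^{(k)}$ after $k$ draws from $p$ is uniform on the nonnegative integer vectors with sum $k$. Let $G_k=\E\Gamma(2N^{(k)}/m)$. Counts only grow with further draws, so $G_k$ is nondecreasing in $k$. Also $\E\Gamma(a)\le G_n$.

To compare $G_n$ with $\E\Gamma(p)$, we generate counts with the same law directly from the weights. Let $Z_i=\lfloor w_i/8\rfloor$. These variables are i.i.d.\ geometric, and are independent of the remainders $w_i-8Z_i$. Hence, given $\sum_iZ_i=k$ and all the remainders, $Z$ has the law of $N^{(k)}$. The event
$$\Omega\doteq\Big\{\sum_iZ_i\ge n,\ \ \sum_iw_i\le2m\Big\}$$
is determined by $\sum_iZ_i$ and the remainders. By Chebyshev's inequality, $\mathbb P(\Omega)\ge2/3$ for all $n\ge1$ if the universal integer $L$ is large enough. On $\Omega$ we have $2Z_i/m\le w_i/(4m)\le p_i/2$. Since $\Gamma$ is nonnegative, monotone and convex, with $\Gamma(0)=0$,
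$$\tfrac23G_n\le\E\big[\Gamma(2Z/m)\mathbf 1_\Omega\big]\le\E\Gamma(p/2)\le\tfrac12\E\Gamma(p).$$
So $G_n\le\frac34\E\Gamma(p)$. By \eqref{eq:bayes} and \eqref{eq:schur},
$$\Mr_n\ge\tfrac14\E\Gamma(p)\ge\tfrac14\big[\E V(\hat Q_m)-V(Q)\big].$$
Take the supremum over $Q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fastlow}]
Since there is no maximal element, $U\ne\emptyset$. Since there is no conflict, $V(\mu_1)=1$ for every finitely supported $\mu_1$ on $U$.

{\bf Deterministic learners.} We use the two-point argument of \citet{KK}. Pick $x_0\in U$, let $h$ be the output on the sample $(x_0,\dots,x_0)$, and pick $x_1\in U\setminus h$. Under $\mu_1=\frac n{n+1}\delta_{x_0}+\frac1{n+1}\delta_{x_1}$, this sample has probability at least $(\frac n{n+1})^n\ge1/e$, and $\Exc(h)\ge1/(n+1)$.

{\bf Randomized learners.} Fix a learner, a finite $A\subset U$ of size $s$, and an integer $m\ge1$. Let $\mathcal A$ be any finite family of members of $\F$ that contain $A$. The points of $U$ induce finitely many membership patterns on $\mathcal A$. By the definition of $\beta_A$ and the minimax theorem for matrix games, some finitely supported $\nu$ on $U$ satisfies
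\begin{equation}\label{eq:game}
\nu(U\setminus h)\ge\beta_A\qquad\text{for all }h\in\mathcal A.
\end{equation}

Define $\nu_1,\dots,\nu_m$ recursively. Let $\mathcal A_j$ consist of the rules containing $A$ that the learner returns with positive probability on some sample from $A\cup\bigcup_{i<j}\operatorname{supp}\nu_i$. This family is finite, possibly empty. Let $\nu_j$ satisfy \eqref{eq:game} for $\mathcal A_j$. Now set
$$\mu_1=\frac1{s+1}\Big(\sum_{x\in A}\delta_x+\frac1m\sum_{j=1}^m\nu_j\Big).$$

Label a draw $j$ if it comes from the component $\nu_j$, and $0$ if it comes from the first sum. Let $J$ be the largest label in the sample. If $\hat h$ does not contain $A$, then $\Exc(\hat h)\ge1/(s+1)$. Otherwise $\hat h\in\mathcal A_j$ for all $j>J$. In both cases
$$\Exc(\hat h)\ge\beta_A\,\frac{m-J}{m(s+1)}.$$
Since $\mathbb P(m-J\ge i)=\big(1-\frac i{m(s+1)}\big)^n$ for $1\le i\le m$, the worst-case risk of the learner is at least
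$$\frac{\beta_A}{m(s+1)}\sum_{i=1}^m\Big(1-\frac i{m(s+1)}\Big)^n .$$
As $m\to\infty$, this tends to $\beta_A\int_0^{1/(s+1)}(1-t)^n\,dt$, which is the claimed bound.
\end{proof}

\end{document}
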